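# Exact Decomposition Sampling: a Resistance Law and Its Breakdown

Claude

*Autonomous unpublished manuscript*

**Abstract** Decomposition sampling draws from the overlapping parts of a cover and merges the draws with estimated weights. This paper asks how many draws each part must supply if the output is to have exactly the target distribution. There are two regimes. Once every agent is allowed the time it needs to see all its overlaps, effective resistances determine the cost up to an absolute constant, for every cover and every target. On a planar grid of $W$ parts with cells of comparable mass, a bounded number of draws per agent suffices, although estimating the weights takes order $\log W$ or more. Below that time the law fails, and so does Wald's relative entropy bound: on some covers the true cost exceeds that bound by a factor of order at least $\sqrt W/\log W$.

**Keywords** Parallel computing · Perfect sampling · Effective resistance · Umbrella sampling.

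## 1 Introduction

Hallgren and Koski (2014) proposed to parallelize the Metropolis–Hastings algorithm by covering the sample space with overlapping parts $C_1,\dots,C_W$. One agent samples the target $\pi$ restricted to each part, and the draws are merged using the weights $\pi(C_j)$. Their exactness claim needs these weights. When the weights are estimated from the overlaps, the output is correct only in the limit.

This paper asks what it costs to stay exact when the weights are unknown. As in Algorithms 2 and 3 of Hallgren and Koski, the agents supply independent draws.

The answer depends on the expected time $H_j$ that agent $j$ needs to see each pattern of overlap in its part. We construct a sampler with the following property. If any exact sampler, even one tuned to $\pi$, uses $n_j$ expected draws from each agent $j$, then ours uses $O(n_j+H_j)$, with an absolute constant. We then show that the term $H_j$ cannot be dropped from the resistance law behind this result. For thin overlaps, Wald's bound, from which the law is derived, can miss the true cost by a polynomial factor.

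Most earlier work concerns estimation of the weights. It includes the biased sampling theory of Vardi (1985) and the analyses of umbrella sampling by Dinner et al (2020) and Lee et al (2026). Resistances govern the estimation error in Hendrickx et al (2019) and Micaletto (2026). Neal (2005) obtains unbiased ratios of weights along a chain of distributions.

The existence of exact samplers follows from Propp and Wilson (1998); see also Morina et al (2022). The closest quantitative result is that of Fotakis et al (2022). They treat parts that are small sets of points with comparable probabilities, and they learn the weights first. Section 3.2 gives a comparison.

Several ingredients are borrowed. The lower bound starts from Wald (1945). The merging is coupling from the past, Propp and Wilson (1996), in the form of Murdoch and Green (1998). Huber (2017) uses exponential clocks to turn coin flips into gamma variables. Our resistance condition is a capacity criterion in the style of Bobkov and Götze (1999), and our second moment argument follows the multiplicative chaos of Kahane (1985). What we add is a Markov chain that shifts gamma shape parameters by electrical currents, an inequality for currents that controls this chain, and the counterexample.

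Section 2 presents the algorithms and Section 3 the examples. The results are stated in Appendix A and proved in Appendices B and C.

## 2 Exact Decomposition Sampling

Let $C_1,\dots,C_W$ be a measurable cover of $\mathsf S$. Call two points equivalent if they lie in the same parts. The equivalence classes are the *cells*, and their number is $K\ge2$. The *network* has the cells and the indices $1,\dots,W$ as vertices, with an edge $e=(x,j)$ whenever $x\subset C_j$. We assume that it is connected, as it is for a linked cover.

Let $\mathcal P$ be the set of distributions that give every cell positive mass. For $\pi\in\mathcal P$ put
$$\pi_j=\pi(\cdot\mid C_j),\qquad \lambda_{(x,j)}=\pi_j(x).$$
Let $H_j$ be the expected number of draws from $\pi_j$ needed to see every cell of $C_j$.

A *sampler* requests independent draws from the $\pi_j$, adaptively and with auxiliary randomness, and returns a point. It is *exact* if, for every $\pi\in\mathcal P$, it stops almost surely and its output has law $\pi$. The *load* of agent $j$ is its expected number of draws. A *budget* is a vector $n\in[0,\infty)^W$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute unless stated otherwise.

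For a function $h$ on the vertices, write $\nabla h(x,j)=h(x)-h(j)$. Flows count as positive from cell to part. Given edge resistances $R$, let $\mathcal L$ be the Laplacian with conductances $1/R_e$, and let $R(A\leftrightarrow B)$ denote effective resistance. We use the principles of Dirichlet, Thomson and Rayleigh, and the fact that a unit current carries at most 1 on each edge; see Lyons and Peres (2016). Define
$$\rho(R)=\max_{A,B}\frac{R(A\leftrightarrow B)}{\log\frac1{\pi(A)\pi(B)}},\tag{1}$$
where $A$ and $B$ range over disjoint nonempty sets of cells. The denominator is at least $\log4$.

### 2.1 Merging

Separate the draws of each agent by artificial independent $\mathrm{Exp}(1)$ waiting times. The visits of agent $j$ to its cells then form independent Poisson processes with rates $\lambda_e$.

Fix a cell $o$, and let $f_y$ be a unit flow from the cell $y$ to $o$, with $f_o=0$. Since $\log\lambda_{(x,j)}=\log\pi(x)-\log\pi(C_j)$ is a gradient,
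$$\prod_e\lambda_e^{f_y(e)}=\frac{\pi(y)}{\pi(o)}.\tag{2}$$
Take numbers $r_e$ for which all $s_y(e)=r_e-f_y(e)$ are positive. Let $p_y$ be the joint density of independent gamma variables $\zeta_e$ with shapes $s_y(e)$ and rates $\lambda_e$. By (2), the product $\pi(y)\prod_e\lambda_e^{s_y(e)}$ does not depend on $y$. Hence
$$q(y\mid\zeta)=\frac{\pi(y)p_y(\zeta)}{\sum_z\pi(z)p_z(\zeta)}\;\propto\;\prod_e\frac{\zeta_e^{s_y(e)}}{\Gamma(s_y(e))}\tag{3}$$
can be computed without knowing $\pi$. Drawing $\zeta\sim p_x$ and then $y\sim q(\cdot\mid\zeta)$ is a Gibbs step that preserves $\pi$.

Algorithm 1 performs this step from all cells $x$ on the same data. Here $k_0$ is a large absolute integer and $\psi'=(\log\Gamma)''$.

> **Algorithm 1** One block with budget $n$
>
> 1. Run each agent $j$ for time $k_0n_j$. For $e=(x,j)$, let $N_e$ count its draws in $x$. Put $r_e=k_0+N_e$ and $R_e=\psi'(r_e)$.
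> 2. Let $f_y$ be the unit current from $y$ to $o$ for the resistances $R$, and put $s_y=r-f_y$.
> 3. Run the agents afresh. For $e=(x,j)$, record the time $\xi_e$ of the $3r_e$-th visit of agent $j$ to $x$.
> 4. For each cell $x$, repeat the following $400K^3$ times. Draw independent $\beta_e\sim\mathrm{Beta}(s_x(e),3r_e-s_x(e))$, put $\zeta_e=\xi_e\beta_e$, and compute $q(\cdot\mid\zeta)$. Let $P(x,\cdot)$ be the average of the results.
> 5. Return $P$, $\nu(y)=\min_xP(x,y)$ and $\alpha=\sum_y\nu(y)$.

> **Algorithm 2** Exact merging
>
> 1. For $i=1,2,\dots$, generate an independent block $(P_i,\nu_i,\alpha_i)$ and stop with probability $\alpha_i$. Let $I$ be the last index.
> 2. Draw a cell from $\nu_I/\alpha_I$. For $i=I-1,\dots,1$, move it by the kernel $(P_i(x,y)-\nu_i(y))/(1-\alpha_i)$.
> 3. Draw from a part containing the final cell until a draw falls in that cell. Return this draw.

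The agents do not communicate within a block.

### 2.2 Selection of the Budget

Algorithm 2 is exact for every budget. Its efficiency depends on the *resistance condition*
$$\rho(R^n)\le5,\qquad R^n_{(x,j)}=\frac1{1+n_j\pi_j(x)}.\tag{4}$$
The loads of every exact sampler satisfy (4). Conversely, under (4) Algorithm 2 has loads $O(n_j+H_j)$.

When no budget is known, the *doubling version* uses $n_j=2^i$ for all $j$ in block $i$. We compare it with $M^*(\pi)$, the infimum over all exact samplers of their largest load at $\pi$.

## 3 Applications and results

### 3.1 Quantile Covers and Grids

For a continuous law on the line, Hallgren and Koski let $C_j$ run from the quantile $(j-1)/W-\delta/2$ to the quantile $j/W+\delta/2$. For $\delta\le1/(2W)$ and $W\ge44$ we find $M^*\asymp1/\delta$. So when the overlaps are a fixed fraction of the parts, the load grows linearly in $W$.

Splitting a second coordinate removes this growth. Cover each of $d$ axes by $m$ intervals, so that exactly the consecutive ones overlap and each has a piece of its own. The $W=m^d$ products form a *grid cover*. For $d\ge2$ and cells of comparable mass, the doubling version has bounded loads. For $d=2$, estimating the weights takes loads of order at least $\log W$. Thus an exact sample is cheaper than a rough estimate of the weights.

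### 3.2 Pairwise Comparisons

Let the parts be pairs among $K\ge3$ points, with probability ratio at most $\phi$ in each pair. Let $Q$ be a distribution on the pairs whose graph Laplacian has spectral gap $\gamma$. Fotakis et al (2022) use $\widetilde O(K^2/\gamma)$ draws for fixed $\phi$, with the pairs arriving at random from $Q$.

Take $n_j=2\phi Q_j/\gamma$. The two edges of pair $j$ have total resistance at most $4\phi/n_j=2\gamma/Q_j$. Effective resistances for the conductances $Q_j$ are at most $2/\gamma$, so (4) holds. Since $H_j\le4\phi$, Algorithm 2 uses $O(\phi(W+1/\gamma))$ draws in total. The models differ in that our sampler requests its pairs.

### 3.3 A Cover with Thin Overlaps

Let $k$ be large, let $p>0$ be small in terms of $k$, and let $\tau>0$ be small in terms of both. Use indices $0\le t\le k$ and $1\le y\le k^2$. Put $a_0=1$ and $a_t=1/k$ for $t\ge1$. The cells and their unnormalized masses are as follows.

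| Cell | $x_{00}$ | $x_{t0}$, $t\ge1$ | $x_{t1}$ | $x_{t2}$ | $u_{ty}$ | $z_y$ |
|---|---|---|---|---|---|---|
| Mass | $1$ | $p$ | $\tau^2$ | $a_t\tau^4$ | $a_t\tau^7/k^2$ | $\tau^4/k$ |

The parts are
$$C^1_t=x_{t0}\cup x_{t1},\qquad C^2_t=x_{t1}\cup x_{t2},\qquad C^3_t=x_{t2}\cup\bigcup_yu_{ty},$$
$$C^4_y=z_y\cup\bigcup_tu_{ty},\qquad C^5=x_{00}\cup\bigcup_yz_y.$$
Thus $W\asymp k^2$, $K\asymp k^3$, and no point lies in more than two parts.

Each of the $k$ minor modes $x_{t0}$ has to be compared with the main mode $x_{00}$ through the relays $C^4_y$. For Wald's bound it is enough to spread a little effort over all relays, and that effort serves all modes at once. An actual run needs an observed route from each mode, and different modes reach different relays. This loses a factor of order $k/\log k$. The design was suggested by the gap between fractional and integral directed Steiner trees, Zosin and Khuller (2002).

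### 3.4 Discussion and Developments

The results count expected draws per agent and assume that the draws are independent. They do not account for mixing within a part, and the constants are not optimized.

We do not determine the cost when the $H_j$ dominate. Section 3.3 shows that Wald's bound does not determine it either. We do not know whether the factor obtained there is the largest possible.

# A Theoretical Results

The first proposition gives two necessary conditions. The first of them is Wald's bound, which here is a discrete inequality of Moser–Trudinger type.

**Proposition 1** *If an exact sampler has loads at most $n$ at $\pi$, then*
$$\mathrm{KL}(\pi\,\|\,\pi')\le\sum_jn_j\,\mathrm{KL}(\pi_j\,\|\,\pi_j')\qquad\text{for all }\pi'\in\mathcal P.\tag{5}$$
*Every budget that satisfies (5) also satisfies (4), and has $n_j\ge1$ whenever $C_j$ has a cell that lies in no other part.*

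The next proposition is the converse, up to the times $H_j$.

**Proposition 2** *Algorithm 2 is exact for every budget, and so is its doubling version. Moreover:*

1. *If (4) holds at $\pi$, the loads of Algorithm 2 are $O(n_j+H_j)$.*
2. *The loads of the doubling version are $O(M^*(\pi)+H_j\log(2H_j))$.*
3. *With $H=\max_jH_j$, we have $M^*(\pi)+H\asymp\rho(1/\lambda)+H$.*

Without the $H_j$ there is no converse, even under the stronger condition (5), and even if draws may be moved between agents.

**Proposition 3** *For the cover and target of Section 3.3, there is a budget $n$ satisfying (5) such that every exact sampler has total load at least a constant times*
$$\frac{k}{\log k}\sum_jn_j\;\asymp\;\frac{\sqrt W}{\log W}\sum_jn_j\;\asymp\;\frac{K^{1/3}}{\log K}\sum_jn_j.$$

Finally we record the claims of Section 3.1.

**Proposition 4**

1. *For the quantile cover with $W\ge44$ and $0<\delta\le1/(2W)$, we have $M^*\asymp1/\delta$.*
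2. *For a grid cover with $d\ge2$ and cell masses within a factor $\phi$ of each other, $M^*\ge1$. The loads of the doubling version are bounded in terms of $d$ and $\phi$.*
3. *Let $d=2$ and let $W$ be large. Suppose that a procedure estimates the ratio of the weights of two opposite corner parts within a factor 2, with probability $3/4$, for all targets with $\phi=8$. Then its largest load is $\gtrsim\log W$ at one of these targets.*

# B Proofs

## B.1 Proof of Proposition 1

Assume that the right side of (5) is finite. By Wald's identity it bounds the relative entropy between the laws of the sampler's transcript under $\pi$ and $\pi'$. The output is a function of the transcript, so data processing gives (5).

Now assume (5). Fix $A$ and $B$, and put $\varrho=R^n(A\leftrightarrow B)$. Let $h$ be the voltage of the current of strength $1/2$ from $A$ to $B$. Then $h=\varrho/2$ on $A$, $h=0$ on $B$, and $h$ has energy $\varrho/4$. Also $|\nabla h|\le1/2$, because $R^n\le1$.

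Define $\pi^\pm\propto e^{\pm h}\pi$. Then
$$\sum_\pm\mathrm{KL}(\pi\|\pi^\pm)=\log\pi(e^h)+\log\pi(e^{-h})\ge\frac\varrho2-\log\frac1{\pi(A)\pi(B)}.$$
The same identity holds for each $\pi_j$, with $h-h(j)$ in place of $h$. Using $\log u\le u-1$ there gives
$$\sum_jn_j\sum_\pm\mathrm{KL}(\pi_j\|\pi_j^\pm)\le\sum_{e=(x,j)}2n_j\lambda_e(\cosh\nabla h(e)-1)\le\frac65\cdot\frac\varrho4.$$
So (5) yields $\varrho\le5\log\frac1{\pi(A)\pi(B)}$, which is (4).

Finally, let the cell $x$ lie only in $C_j$, and multiply its mass by $e^s$. Divide (5) by $s$ and let $s\to\infty$. This gives $1-\pi(x)\le n_j(1-\pi_j(x))$, so $n_j\ge1$. ∎

## B.2 Proof of Proposition 2

In Section B.3 we prove that
$$\mathbb E\alpha\ge3/4\quad\text{whenever (4) holds.}\tag{6}$$

*Exactness.* Given step 1 of a block, $\xi_e$ is gamma with shape $3r_e$ and rate $\lambda_e$. So the vector $\zeta$ in row $x$ has density $p_x$. By (3), $\pi(x)\mathbb EP(x,y)$ is symmetric in $x$ and $y$. Hence $\mathbb EP$ preserves the cell probabilities.

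For a fixed budget, $I$ is geometric because $\alpha>0$. For the doubling version, (4) holds in all late blocks, so $I<\infty$ by (6).

Start from an independent cell with law $\pi$ and apply blocks $m,m-1,\dots,1$. In block $i$, draw from $\nu_i/\alpha_i$ if its stopping coin succeeds, and use the residual kernel otherwise. The result has law $\pi$. On $\{I\le m\}$ it equals the cell chosen by Algorithm 2. Letting $m\to\infty$ shows that this cell has law $\pi$. Step 3 supplies the correct law within the cell.

*Cost of a block.* Expected numbers of draws equal expected running times. Fix $j$ and put $t=k_0n_j$. Let $E_e$ be independent exponential variables with rates $\lambda_e$, one for each edge at $j$. Then $H_j=\mathbb E\max_eE_e$.

Let $N_e'(u)$ count the visits up to time $u$ in a fresh run. We have
$$\mathbb P(N'_e(u)<N_e)\le\mathbb E\,2^{N_e-N_e'(u)}=e^{-\lambda_e(u/2-t)}.$$
So the independent times needed to match the counts $N_e$ are stochastically dominated by $2t+2E_e$. Matching all of them takes expected time at most $2t+2H_j$.

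Step 3 is complete after three such runs and $3k_0$ runs that each see every cell. A block therefore costs agent $j$ at most $O(n_j+H_j)$ draws in expectation. This cost is independent of the event that the block is reached. The last step of Algorithm 2 costs at most $H_j$.

*i)* This follows from the cost of a block and (6).

*ii)* Let $i_0\ge1$ be least with $2^{i_0}>M^*$. By Proposition 1 and (6), block $i\ge i_0$ is reached with probability at most $4^{i_0-i}$. The load is thus $O(2^{i_0}+i_0H_j)$. Now use $H_j\log(2+M^*)\le H_j\log H_j+2+M^*$.

*iii)* The budget $n_j=\rho(1/\lambda)$ satisfies (4), so $M^*\lesssim\rho(1/\lambda)+H$. Conversely, $H\ge1/\lambda_e$ gives $1+M\lambda_e\le(H+M)\lambda_e$. For every $M>M^*$, Proposition 1 and Rayleigh's principle then give $\rho(1/\lambda)\le5(H+M)$. ∎

## B.3 The Stopping Probability in Proposition 2

Four lemmas are needed, and Section B.3.1 combines them. The first holds in any network. Sums of absolute values of currents are studied by Schild et al (2018), whose bounds carry logarithmic factors. Weighting by a squared current avoids such factors. The proof resembles the interaction estimate of Glimm (1965).

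**Lemma 1 (Squared Currents)** *In a finite connected network grounded at $\partial$, let $g_x=g(x,\cdot)$ be the Green function and let $i_x=\nabla g_x/R$. Then, for all $x,y\ne\partial$,*
$$\sum_ei_x(e)^2\,|\nabla g_y(e)|\le g(x,y).$$

*Proof* Put $u=g_x$ and $w=g_y$, extended linearly along the edges, and put $m_e=|i_x(e)|$. Let $t\in(0,u(x))$ differ from all vertex values of $u$. For an edge $e$ that crosses the level $u=t$, let $w_e(t)$ be the value of $w$ at the crossing point. Put $\omega_t=\sum_em_e\delta_{w_e(t)}$, summed over these edges.

Subdivide the edges at the crossing points, which changes neither Green function. The Laplacian of $(u-t)_+$ is then $1$ at $x$, $-m_e$ at the crossing point on $e$, and $0$ elsewhere. In particular $\omega_t$ is a probability measure.

For $s\ge0$ the function $\min(w,s)$ is superharmonic off $\partial$. Pair its Laplacian with the nonnegative functions $(u-t)_+$ and $(u-t)_+-(u-t')_+$, where $t'>t$. Both vanish at $\partial$. By symmetry of the Laplacian, $\int\min(\cdot,s)\,d\omega_t$ is at most $w(x)$ and is nondecreasing in $t$.

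The integral over $[0,p]$ of the quantile function of $\omega_t$ equals
$$L_t(p)=\max_{s\ge0}\Big\{\int\min(\cdot,s)\,d\omega_t-(1-p)s\Big\}.$$
So $L_t(p)$ is nondecreasing in $t$. Since $\omega_t$ has mean at most $w(x)$, also $0\le L_t(p)\le p\,w(x)$.

Split $(0,u(x))$ into finitely many intervals on which the crossing edges are fixed and the affine functions $w_e(t)$ keep their order. On one such interval, number the edges in increasing order and put $p_l=m_1+\dots+m_l$. Then $L_t$ is linear between the points $p_l$, and $L_t(p_l)-L_t(p_{l-1})=m_lw_l(t)$. Both terms on the left are nondecreasing in $t$. Therefore
$$\sum_lm_l^2|w_l'(t)|\le\sum_lm_l\,\partial_t\{L_t(p_l)+L_t(p_{l-1})\}=2\,\partial_t\int_0^1L_t(p)\,dp.$$
Integrate over $t$. The left side gives the sum in the lemma. By monotonicity, the right side gives at most $2\int_0^1p\,w(x)\,dp=g(x,y)$. ∎

We return to the network of the cover, with resistances $R$ such that $\rho(R)\le\varepsilon$. For a cell $x$, define $G_x$ and $v_x$ by
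$$\mathcal LG_x=\delta_x-\pi,\qquad\pi(G_x)=0,\qquad v_x=\nabla G_x/R.$$
The flow $v_x$ is an average of unit currents, so $|v_x|\le1$. Also $G(x,y):=G_x(y)=\sum_eR_ev_x(e)v_y(e)$.

Join each cell $z$ to a new ground vertex by the conductance $\pi(z)/\varepsilon$. Let $g\ge0$ be the resulting Green function. Then $\mathcal Lg_x=\delta_x-\pi g_x/\varepsilon$, and summing over the vertices gives $\pi(g_x)=\varepsilon$.

**Lemma 2 (Green Functions)** *For all cells $x,y$ and all $t\ge0$,*
$$\pi(g_x\ge t)\le2e^{2-t/\varepsilon},\tag{7}$$
$$|G(x,y)-g(x,y)|\le10\varepsilon,\tag{8}$$
$$\sum_eR_ev_x(e)^2|v_y(e)|\le2g(x,y)+34\varepsilon.\tag{9}$$

*Proof* Let $h$ be $g_x$ or $G_x$. In both cases $\mathcal Lh$ is a difference of two probability measures. Let $m$ be a $\pi$-median of $h$, let $t>0$, and let $\tilde h$ be $h$ clipped to $[m,m+t]$. The energy of $\tilde h$ is at most $\sum\tilde h\,\mathcal Lh\le t$.

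By Dirichlet's principle, the resistance between the cells with $h\ge m+t$ and those with $h\le m$ is at least $t$. So (1) gives $\pi(h\ge m+t)\le2e^{-t/\varepsilon}$. The lower tail obeys the same bound. The median of $g_x$ is at most $2\varepsilon$, which proves (7). Integrating the tails gives $\operatorname{Var}_\pi h\le8\varepsilon^2$. Hence $g_x$ and $G_x$ have $L^2(\pi)$ norms at most $3\varepsilon$.

Applying $\mathcal L+\pi/\varepsilon$ to both sides verifies that
$$G_y=g_y-\varepsilon+\varepsilon^{-1}\sum_z\pi(z)G(y,z)\,g_z.$$
The Cauchy–Schwarz inequality now gives (8). With Lemma 1, the same identity gives
$$\sum_ei_x(e)^2|\nabla G_y(e)|\le g(x,y)+9\varepsilon.$$
Finally, $\mathcal L(G_x-g_x)=\pi g_x/\varepsilon-\pi$. So, on the original edges,
$$\sum_eR_e(v_x-i_x)^2=\varepsilon^{-1}\operatorname{Cov}_\pi(g_x,G_x-g_x)\le8\varepsilon.$$
Since $v_x^2\le2i_x^2+2(v_x-i_x)^2$ and $|v_y|\le1$, we obtain (9). ∎

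**Lemma 3 (Stopping)** *Suppose that step 1 of Algorithm 1 gives $\max_eR_e\le\varepsilon$ and $\rho(R)\le\varepsilon$. Conditionally on that step, $\mathbb E\alpha\ge19/20-O(\varepsilon)$.*

*Proof* We may take $\varepsilon$ small. Edge indices are suppressed, and products run over all edges. We use the bounds $1/r\le\psi'(r)\le1/(r-1)$ and $|\psi''(r)|\le(r-1)^{-2}$. In particular $r\ge1/\varepsilon$.

*(a) Reduction.* Define $b$ by $\psi'(b)=R/2$, so that $2r-2\le b\le2r+1$. Multiply each $\xi_e$ by an independent $\mathrm{Beta}(b_e,3r_e-b_e)$ variable. This gives independent gamma variables $Y_e$ with shapes $b_e$ and rates $\lambda_e$. Put
$$\bar P(x,y)=\mathbb E_x\,q(y\mid\zeta),\qquad\bar\alpha=\sum_y\min_x\bar P(x,y).$$
Here $\mathbb E_x$ keeps $Y$ fixed and averages over $\zeta=Y\cdot\mathrm{Beta}(s_x,b-s_x)$.

The product rule for beta variables gives $\mathbb E[P\mid\xi]=\mathbb E[\bar P\mid\xi]$. Given $\xi$, each entry of $P$ has variance at most its mean divided by $400K^3$. By Cauchy–Schwarz, the expected sum of the absolute deviations of all entries is at most $1/20$. Since the minimum is concave, $\mathbb E\alpha\ge\mathbb E\bar\alpha-1/20$. It remains to show that $\mathbb E\bar\alpha\ge1-O(\varepsilon)$.

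*(b) Two moments.* We have $f_y=v_y-v_o$. Put $s=r+v_o$, so that $s_y=s-v_y$. Define
$$w_y=\pi(y)\prod\frac{(\lambda\zeta)^{-v_y}\,\Gamma(s)}{\Gamma(s-v_y)},\qquad\mu(y)=\pi(y)\prod\frac{(\lambda Y)^{-v_y}\,\Gamma(b)}{\Gamma(b-v_y)}.$$
Then $q(y\mid\zeta)=w_y/\sum_zw_z$. For a shape vector $a$ put
$$J_a(y,z)=\log\prod\frac{\Gamma(a-v_y-v_z)\,\Gamma(a)}{\Gamma(a-v_y)\,\Gamma(a-v_z)}.$$
The moment formulas for gamma and beta variables give
$$\mathbb E\mu(y)=\pi(y),\qquad\mathbb E\mu(y)\mu(z)=\pi(y)\pi(z)e^{J_b(y,z)},\tag{10}$$
$$\mathbb E_xw_y=\mu(y)e^{J_s(x,y)},\qquad\frac{\mathbb E_xw_yw_z}{\mathbb E_xw_y\,\mathbb E_xw_z}=e^{J_{s_x}(y,z)-J_b(y,z)}.$$
By Cauchy–Schwarz,
$$\bar P(x,y)\ge\frac{(\mathbb E_xw_y)^2}{\sum_z\mathbb E_xw_yw_z}=\frac{\mu(y)e^{J_s(x,y)}}{\sum_z\mu(z)e^{J_s(x,z)+J_{s_x}(y,z)-J_b(y,z)}}.\tag{11}$$

*(c) The exponents.* Write
$$J_a(y,z)=\sum_ev_yv_z\int_0^1\!\!\int_0^1\psi'(a-\theta v_y-\theta'v_z)\,d\theta\,d\theta'.$$
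For $|u|\le4$ we have $\psi'(r+u)=R(1+O(\varepsilon|u|))$ and $\psi'(b+u)=\frac R2(1+O(\varepsilon|u|))$. The resulting errors are cubic in the flows. Apply (9) to them, using $2|v_y||v_{x'}|\le v_y^2+v_{x'}^2$ for $x'\in\{o,x\}$. This gives
$$\begin{aligned}
|J_b(y,z)-\tfrac12G(y,z)|&\lesssim\varepsilon\{g(y,z)+\varepsilon\},\\
|J_s(y,z)-G(y,z)|&\lesssim\varepsilon\{g(y,z)+g(o,z)+\varepsilon\},\\
|J_{s_x}(y,z)-G(y,z)|&\lesssim\varepsilon\{g(y,z)+g(o,z)+g(x,z)+\varepsilon\}.
\end{aligned}$$
For small $\varepsilon$, (8) now yields
$$-6\varepsilon\le J_b\le g+6\varepsilon,\qquad J_s(x,y)\ge-g(o,y)-11\varepsilon.\tag{12}$$
It also bounds the exponent in the denominator of (11) by
$$3g(x,z)+2g(o,z)+2g(y,z)+28\varepsilon.$$

Let $|\mu|$ be the total mass of $\mu$, and put
$$U=\max_x\sum_z\mu(z)\big(e^{7g(x,z)}-1\big).$$
By convexity of the exponential, the denominator of (11) is at most $e^{28\varepsilon}(|\mu|+U)$. Also $\sum_y\mu(y)e^{-g(o,y)}\ge|\mu|-U$. Hence
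$$1-\bar\alpha\le39\varepsilon+2U/|\mu|.\tag{13}$$

*(d) The maximum over $x$.* Put $\Lambda=\sum_{y,z}\mu(y)\mu(z)e^{g(y,z)/(2\varepsilon)}$. From (7), (10) and (12),
$$\mathbb E|\mu|=1,\qquad\operatorname{Var}|\mu|\lesssim\varepsilon,\qquad\mathbb E\Lambda\lesssim1.$$
Fix $x$ and $t>0$ such that the set $A$ of cells with $g_x\ge t$ is nonempty. Let $\sigma$ be $\mu$ conditioned on $A$. In the grounded network, $\min(g_x,t)$ has energy at most $t$. Its energy inner product with $\sum_z\sigma(z)g_z$ equals $t$. So Cauchy–Schwarz gives
$$\sum_{y,z}\sigma(y)\sigma(z)g(y,z)\ge t.$$
By Jensen's inequality, $\Lambda\ge\mu(A)^2e^{t/(2\varepsilon)}$. This holds for all $x$ and $t$ simultaneously, so
$$U\le\sqrt\Lambda\int_0^\infty7e^{7t-t/(4\varepsilon)}\,dt\lesssim\varepsilon\sqrt\Lambda.$$
By (13) and Chebyshev's inequality,
$$\mathbb E(1-\bar\alpha)\le39\varepsilon+\mathbb P(|\mu|<1/2)+4\,\mathbb EU\lesssim\varepsilon.\qquad∎$$

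**Lemma 4 (The Pilot Run)** *Under (4), the resistances from step 1 satisfy $\rho(R)\lesssim1/k_0$ with probability at least $19/20$.*

*Proof* The $R_e$ are independent and at most $1/(k_0-1+N_e)$. A Poisson variable $N$ satisfies $\mathbb E(1+N)^{-1}\le1/\mathbb EN$. So for $k_0\ge3$,
$$\bar R_e:=\mathbb ER_e\le\min\Big\{\frac1{k_0-1},\frac1{k_0n_j\lambda_e}\Big\}\le\frac{3R^n_e}{k_0}.$$
With $\varepsilon=15/k_0$ we have $\rho(\bar R)\le\varepsilon$ and $R_e\le\varepsilon$. In this proof, $v$, $G$ and $g$ refer to the deterministic resistances $\bar R$.

Put $\widehat G(x,y)=\sum_eR_ev_x(e)v_y(e)$. Use $e^u\le1+u+u^2$ for $|u|\le1$, independence, and then (8) and (9). This gives
$$\log\mathbb Ee^{\widehat G(x,y)/(4\varepsilon)}\le\frac{G(x,y)}{4\varepsilon}+\frac{\sum_e\bar R_ev_x^2v_y^2}{16\varepsilon}\le\frac{3g(x,y)}{8\varepsilon}+5.$$
By (7), the sum $\widehat\Lambda=\sum_{x,y}\pi(x)\pi(y)e^{\widehat G(x,y)/(4\varepsilon)}$ has bounded mean. Thus $\widehat\Lambda\lesssim1$ with probability at least $19/20$.

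For a nonempty set $A$ of cells let $v_A=\sum_x\pi(x\mid A)v_x$. By Jensen's inequality its energy for $R$ is at most $4\varepsilon\log(\widehat\Lambda/\pi(A)^2)$. The difference $v_A-v_B$ is a unit flow from $A$ to $B$. Thomson's principle gives
$$R(A\leftrightarrow B)\le16\varepsilon\Big(\log\widehat\Lambda+\log\frac1{\pi(A)\pi(B)}\Big)$$
for all $A$ and $B$, which proves the lemma. ∎

### *B.3.1 Proof of the Bound (6)*

We always have $R_e\le1/(k_0-1)$. By Lemma 4, the hypotheses of Lemma 3 hold with $\varepsilon=O(1/k_0)$, except with probability $1/20$. The constants in these lemmas do not depend on $k_0$. Hence $\mathbb E\alpha\ge9/10-O(1/k_0)$, which is at least $3/4$ for a large absolute $k_0$. ∎

## B.4 Proof of Proposition 3

Give each relay $C^4_y$ the budget $16/(k\tau^3)$, and every other part the budget $16/\tau^3$. The total is $64(k+1)/\tau^3$.

*i) The budget satisfies (5).* By the chain rule, a relative entropy within a cell $x$ enters (5) with coefficient $\pi(x)$ on the left and $\sum_jn_j\pi_j(x)\ge\pi(x)$ on the right. So it suffices to take $\pi'\propto e^h\pi$ with $h$ constant on cells.

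Put $h(j)=\log\pi_j(e^h)$, and add a constant so that $h$ vanishes at the vertex of $C^5$. With $\Phi(u)=e^u-1-u$ and $c_e=n_j\lambda_e$, the right side of (5) is
$$D=\sum_ec_e\,\Phi(\nabla h(e)).$$
For $t\ge1$, consider the unit flow
$$x_{t0}\to C^1_t\to x_{t1}\to C^2_t\to x_{t2}\to C^3_t\to u_{ty}\to C^4_y\to u_{0y}\to C^3_0\to x_{02}\to C^2_0\to x_{01}\to C^1_0\to x_{00}\to C^5,$$
split equally over the $k^2$ values of $y$. Every cell $x$ outside $C^5$ has a unit flow $f$ to $C^5$ obtained from these. A cell $x_{ti}$ uses a final segment. A cell $u_{ty}$ first moves to $C^3_t$ and then uses the final segment from there.

For small $\tau$, the table of masses gives $c_e\ge8/k^2$ on the edges $(u_{ty},C^3_t)$ and $c_e\ge8a_t/k^2$ on the edges $(u_{ty},C^4_y)$. It gives $c_e\ge8$ on all other edges used. So every edge used has $c_e\ge8/k^3$, and every edge with $f(e)<0$ has $c_e\ge8|f(e)|$.

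Now $h(x)=\sum_ef(e)\nabla h(e)$. Where $f<0$, use $-u\le\Phi(u)+1$. Where $f>0$, use $\sup_{u\ge0}(u-\Phi(u)/k^3)<\infty$. We also have $|u|\le\Phi(u)+\sqrt{2\Phi(u)}$ for all $u$. Together these give a constant $L$, depending only on $k$, such that for all cells $x$ outside $C^5$,
$$h(x)\le D/8+L,\qquad|h(x)|\le L(D+\sqrt D).\tag{14}$$

With sums over these cells,
$$\mathrm{KL}(\pi\|\pi')=-\pi(h1_{C^5})+\Big\{\log\Big(1+\sum_x\pi(x)(e^{h(x)}-1)\Big)-\sum_x\pi(x)h(x)\Big\}.$$
The first term is $\pi(C^5)$ times the relative entropy on $C^5$, so it is at most $D/2$. Let $m\le2kp$ be the mass outside $C^5$.

If $D\le1$, then (14) bounds the braces by $\sum_x\pi(x)\Phi(h(x))\le2mL^2e^{2L}D$. If $D>1$, it bounds them by $D/8+me^L+2mLD$. Both bounds are at most $D/2$ once $p$ is small in terms of $k$. This proves (5).

*ii) A short run leaves some mode unlinked.* Put $T=k^2/(40\tau^3\log k)$. Suppose that an exact sampler has total load at most $T/2$.

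Call a draw *rare* if it falls in some $u_{ty}$, and call $y$ its label. Say that $t\ge1$ is *linked* if, for some $y$, the agent of $C^3_t$ has drawn from $u_{ty}$ and the agent of $C^4_y$ has made a rare draw.

Consider the first $T$ draws. A draw from a relay is rare with probability at most $2\tau^3/k$. So with probability at least $19/20$, fewer than $k/\log k$ relays make a rare draw.

A draw from a part $C^3_t$ is rare with probability at most $\tau^3$. So these parts make at most $k^2$ rare draws, except with probability $1/(40\log k)$. Their successive labels are independent and uniform on $k^2$ values, whatever the strategy. The probability that some label occurs at least $\log k$ times among the first $k^2$ is at most $k^2/\lceil\log k\rceil!$, which tends to zero.

Outside these exceptional events, fewer than $k$ indices are linked. For large $k$, some $t$ is therefore unlinked with probability at least $9/10$.

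The sampler stops within $T$ draws with probability at least $1/2$. Its output lies in $x_{00}$ with probability at least $9/10$. So, with probability at least $3/10$, it stops within $T$ draws, returns a point of $x_{00}$, and leaves some $t$ unlinked.

*iii) This contradicts exactness.* For $t\ge1$ and a set $J$ of labels, let $F_{t,J}$ be the part of this last event on which $t$ is unlinked and the labels seen by the agent of $C^3_t$ form exactly $J$.

Obtain $\pi'$ by multiplying the masses of
$$x_{t0},\ x_{t1},\ x_{t2},\qquad\text{and}\qquad u_{ty},\ z_y\quad(y\in J)$$
by $\tau^{-1/2}$ and normalizing. Then $\pi'(x_{00})\le\tau^{1/2}/p$.

Consider a transcript in $F_{t,J}$. Each draw made by an agent other than that of $C^5$ either lies in a multiplied cell or comes from a part with no multiplied cell. Its likelihood does not decrease under $\pi'$. The likelihood of a draw from $C^5$ decreases by at most a factor $1+k\tau^{7/2}$. Since $Tk\tau^{7/2}\to0$ as $\tau\to0$, for small $\tau$ exactness at $\pi'$ gives
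$$\mathbb P_\pi(F_{t,J})\le2\,\mathbb P_{\pi'}(F_{t,J})\le2\pi'(x_{00})\le2\tau^{1/2}/p.$$
There are $k2^{k^2}$ pairs $(t,J)$, so the sum of these probabilities is below $3/10$ for small $\tau$. This is a contradiction.

Every exact sampler therefore has total load above $T/2$, which is of order $(k/\log k)\sum_jn_j$. ∎

# C Proof of Proposition 4

*i)* The network is a tree with distances at most $2W$. Every $\lambda_e$ is at least $2W\delta/3$, and each part has at most three cells. Hence $\rho(1/\lambda)+H\lesssim1/\delta$, which gives the upper bound.

For the lower bound, let $A$ and $B$ consist of the cells outside the overlaps in the first and the last $\lceil W/4\rceil$ parts. Each has mass at least $1/8$. They are separated by at least $W-1$ edges in series, each with $\lambda_e\le W\delta$. For $M>M^*$, Proposition 1 gives
$$\frac{W-1}{1+MW\delta}\le5\log64<21.$$
For $W\ge44$ this implies $M\ge1/(42\delta)$.

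*ii)* The bound $M^*\ge1$ follows from Proposition 1. Constants may now depend on $d$ and $\phi$. Each part has at most $3^d$ cells, so $\lambda_e\gtrsim1$ and $H\lesssim1$. By Proposition 2 it suffices to show that $\rho(1/\lambda)\lesssim1$.

Identify the parts with the points of $\{1,\dots,m\}^d$. Route each lattice edge through the cell shared by just its two endpoints. Let $\vartheta_j$ be the flow that sends a unit mass from $j$ to a uniformly chosen lattice point, along a lattice path within bounded distance of the straight segment. An edge at distance $\ell$ from $j$ is used for a fraction $O((1+\ell)^{1-d})$ of the destinations. Summing over the edges gives, for $d\ge2$,
$$\sum_e|\vartheta_j(e)\vartheta_{j'}(e)|\lesssim1+\log_+\frac m{1+|j-j'|}.$$
For a set $A'$ of parts, the average of the right side over $j'\in A'$ is largest when $A'$ consists of the points nearest to $j$. So the average of $\vartheta_j$ over $A'$ has energy $O(1+\log(W/|A'|))$.

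Given a set $A$ of cells, let $A'$ be the set of parts that meet it. Then $|A'|\gtrsim W\pi(A)$. Sending mass $1/|A'|$ to each of these parts from one of its cells in $A$ costs bounded energy. Do the same for $B$ and subtract the two flows. Thomson's principle gives
$$R(A\leftrightarrow B)\lesssim\log\frac1{\pi(A)\pi(B)}\qquad\text{for }R=1/\lambda.$$

*iii)* Let $\pi$ give all cells equal mass. Let $\ell(x)$ be the least lattice distance from the first corner part to a part containing $x$. Put
$$h(x)=\frac{2\log(1+\ell(x))}{\log(2m)},\qquad\pi'\propto e^h\pi.$$
Since $0\le h\le2$, both targets are in the class with $\phi=8$. Their corner ratios differ by a factor tending to $e^2>4$, so the procedure distinguishes them with probability $3/4$.

On a part at distance $\ell$, the oscillation of $h$ is $O(1/((1+\ell)\log m))$. By Hoeffding's lemma,
$$\sum_j\mathrm{KL}(\pi_j\|\pi'_j)\lesssim\sum_{\ell\le2m}\frac{1+\ell}{(1+\ell)^2\log^2m}\lesssim\frac1{\log m}.$$
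Wald's identity and Pinsker's inequality then force a load $\gtrsim\log m$ at $\pi$. ∎
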